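\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A short proof of a sharp large deviation expansion\\
of Fan, Grama and Liu}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fan, Grama and Liu expressed the tail probability of a sum of independent
centered random variables as the Chernoff bound times a normalized Mills
ratio, with an explicit error. We give a short proof with the same constants
and the same range $0\le x<\sigma/(4B)$, for summands that are bounded from
above by $B$ and satisfy their moment condition with the same $B$. The
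estimates under the conjugate measure all follow from one pointwise bound on
its density. The original proof also uses the upper bound $B$, although the
original statement has the upper bound $1$; an example shows that this
statement can fail when $B<1$.
\end{abstract}

\section{Introduction}

Consider independent, centered, non-degenerate random variables (r.v.s)
$\xi_1,\dots,\xi_n$ with finite variances $\sigma_i^2$, and put
$S_n=\sum_{i=1}^n\xi_i$ and $\sigma^2=\sum_{i=1}^n\sigma_i^2$. Markov's
inequality gives the Chernoff bound
\begin{equation}\label{chernoff}
\P(S_n\ge x\sigma)\le I_n(x):=\inf_{\lambda\ge0}\E e^{\lambda(S_n-x\sigma)},
\qquad x\ge0.
\end{equation}
For summands $\xi_i\le1$, Hoeffding \cite{Ho63}, refining the work of Bennett
\cite{Be62}, bounded $I_n(x)$ by
\[
H_n(x,\sigma)=\left\{\Big(\frac{\sigma}{x+\sigma}\Big)^{x\sigma+\sigma^2}
\Big(\frac{n}{n-x\sigma}\Big)^{n-x\sigma}\right\}^{\frac{n}{n+\sigma^2}}
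\one_{\{x\sigma\le n\}},
\]
where the second factor in the braces is read as $1$ when $x\sigma=n$.

The asymptotic results of Cram\'er \cite{Cr38} and of Bahadur and Ranga Rao
\cite{BR60} indicate that (\ref{chernoff}) misses a factor of order $1/(1+x)$.
For a normal sum this factor is exactly
\[
\Theta(x)=\big(1-\Phi(x)\big)e^{x^2/2},
\]
where $\Phi$ is the standard normal distribution function. By a classical
bound on Mills' ratio \cite{Bi42},
\begin{equation}\label{mills}
\Theta(x)\ge\frac1{\sqrt{2\pi}\,(1+x)},\qquad x\ge0.
\end{equation}
Talagrand \cite{Ta95} recovered the missing factor when $-B\le\xi_i\le1$ with
$B\ge1$: there are absolute constants $c_1,c_2>0$ for which
\begin{equation}\label{tal}
\P(S_n\ge x\sigma)\le\Big(\Theta(x)+c_2\frac B\sigma\Big)I_n(x),
\qquad 0\le x\le c_1\frac\sigma B .
\end{equation}
Fan, Grama and Liu \cite[Theorem 1]{FGL12} turned (\ref{tal}) into a two-sided
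expansion with explicit constants, and replaced the lower bound on the summands
by a moment condition. They treated Bernstein's condition along the same lines
in \cite{FGL15}; see also Fan \cite{Fan17}.

Our aim is a simpler proof of the theorem of \cite{FGL12}. We keep the
classical frame of \cite{Cr38,BR60,Ta95,FGL12}: pass to the conjugate measure
under which $S_n$ has mean $x\sigma$, and apply the Berry--Esseen inequality,
whose constant is part of the statement. Most of the work in \cite{FGL12} lies
in controlling the mean and the variance under this measure, and in returning
to $\Theta(x)$. That work is reduced in three ways.

First, the mean and the variance are estimated separately in \cite{FGL12}, and
both estimates rest on a sub-Gaussian bound for $\E e^{\lambda\xi_i}$ drawn
from Bennett's extremal inequality. We use only the trivial bounds
$1\le\E e^{\lambda\xi_i}\le e^{B\lambda}$. They put the conjugate density
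above an affine function, and the variance is then estimated by completing a
square. One integration gives the mean, together with the existence and the
location of the saddle point.

Second, the return to $\Theta(x)$ in \cite{FGL12} uses a bound on $\Theta'$ and
a numerical inequality between transcendental functions, which is the source
of the constant $1.58$. We compare the probabilities of two intervals and use
only that the normal density is at most $1/\sqrt{2\pi}$. No step has to be
checked numerically.

Third, for the inequality $I_n\le H_n$ we average over the summands first, so
that the concavity lemma of Hoeffding quoted in \cite{FGL12} is not needed.
This part uses standard ideas and is included to keep the proof
self-contained.

Section \ref{sec2} contains the statements, including a correction to the
hypothesis printed in \cite{FGL12}. Two lemmas are proved in Section
\ref{sec3} and the theorem in Section \ref{sec4}. Section \ref{sec5} shows
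that the correction is needed.

In what follows, $a\wedge b$ and $a\vee b$ are the minimum and the maximum of
$a$ and $b$, the letter $\theta$ denotes a number in $[-1,1]$, and $N$ is a
standard normal r.v.

\section{Main Results}\label{sec2}

The moment condition of \cite{FGL12} is the following.
\begin{description}
\item[(A)] For some $\delta\in(0,1]$ and $B>0$,
\[
\max_{1\le i\le n}\E|\xi_i|^{2+\delta}\le B^{2+\delta}
\qquad\text{and}\qquad
\sum_{i=1}^n\E\xi_i^2e^{\lambda\xi_i}\ge(1-B\lambda)\sigma^2
\quad\text{for every }\lambda\ge0 .
\]
\end{description}
Write $L=\sigma^{-2-\delta}\sum_{i=1}^n\E|\xi_i|^{2+\delta}$. Let
$C_{2+\delta}$ be the best constant in the Berry--Esseen inequality
\begin{equation}\label{BE}
\sup_{y\in\mathbf R}\big|\P(S_n\le y\sigma)-\Phi(y)\big|\le C_{2+\delta}\,L,
\end{equation}
taken over all finite families of independent centered r.v.s with moments of
order $2+\delta$. This constant is finite \cite[Chapter V]{Pe75}.

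\begin{theorem}\label{th}
Suppose that (A) holds and that $\xi_i\le B$ for every $i$. Let
$0\le x<0.25\,\sigma/B$, and set
\[
t=\frac{2xB/\sigma}{1+\sqrt{1-4xB/\sigma}},\qquad
\varepsilon_x=\frac{e^t}{1-2t}\left(\frac{1.58}{\sqrt\pi}\,\frac B\sigma
+\frac{2^{3+\delta}C_{2+\delta}}{(1-2t)^{\delta/2}}\,L\right).
\]
Then
\begin{equation}\label{main}
\P(S_n>x\sigma)=\big(\Theta(x)+\theta\varepsilon_x\big)I_n(x).
\end{equation}
If also $\xi_i\le1$ for every $i$, then
\begin{equation}\label{mainH}
\P(S_n>x\sigma)\le\big((\Theta(x)+\varepsilon_x)\wedge1\big)H_n(x,\sigma).
\end{equation}
Both assertions hold for $\P(S_n\ge x\sigma)$ as well.
\end{theorem}

The proof gives slightly more: $1.58\,e^t$ can be replaced by $\sqrt2$.

The theorem of \cite{FGL12} ends with two assertions on identically
distributed summands, with range $x=o(n^{\delta/2})$ and rate
$n^{-\delta/2}$. The next corollary contains both. Its range and rate do not
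depend on $\delta$, because the hypotheses force a finite third moment.

\begin{corollary}\label{cor}
Suppose that the $\xi_i$ have a common law, not depending on $n$, that
$\xi_i\le1$, and that (A) holds for some $\delta$ and some $B>0$. Then, for
$0\le x=o(\sqrt n)$ as $n\to\infty$,
\[
\frac{\P(S_n\ge x\sigma)}{\Theta(x)I_n(x)}=1+o(1)
\qquad\text{and}\qquad
\big|\P(S_n>x\sigma)-\Theta(x)I_n(x)\big|
=O\Big(\frac{H_n(x,\sigma)}{\sqrt n}\Big).
\]
\end{corollary}

Theorem \ref{th} differs from the printed statement in one hypothesis. In
\cite{FGL12}, (\ref{main}) and (\ref{mainH}) are stated under (A) and
$\xi_i\le1$, but they are derived from Lemmas 2, 3, 5, 6 and Theorem 4 of that
paper, all of which assume $\xi_i\le B$. Theorem \ref{th} contains the printed
statement whenever $\xi_i\le B$, and in particular for every $B\ge1$. In the
remaining case it applies with $B\vee1$ in place of $B$, since (A) is preserved
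when $B$ increases. We claim nothing more in that case, and the printed
statement is in fact false there.

\begin{proposition}\label{prop}
There exist r.v.s with $|\xi_i|\le1$ that satisfy (A) with $\delta=1$ and some
$B<1$, such that $0.25\,\sigma/B>4$ and (\ref{main}) fails at $x=4$.
\end{proposition}

\section{Auxiliary Results}\label{sec3}

In this section $\xi_i\le1$ for every $i$. For $\lambda\ge0$, define the
cumulant function and the conjugate measure by
\[
\Psi(\lambda)=\log\E e^{\lambda S_n},\qquad
d\P_\lambda=e^{\lambda S_n-\Psi(\lambda)}\,d\P ,
\]
and let $\E_\lambda$ and $\Var_\lambda$ refer to $\P_\lambda$. Under
$\P_\lambda$ the $\xi_i$ remain independent, and
$\E_\lambda f(\xi_i)=\E f(\xi_i)z_i$ with
$z_i=e^{\lambda\xi_i}/\E e^{\lambda\xi_i}$. By dominated convergence, $\Psi$ is
of class $C^2$ on $[0,\infty)$, with $\Psi'(\lambda)=\E_\lambda S_n$ and
$\Psi''(\lambda)=\sum_{i=1}^n\Var_\lambda\xi_i$.

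Taking expectations in $1+\lambda\xi_i\le e^{\lambda\xi_i}\le e^\lambda$ gives
$1\le\E e^{\lambda\xi_i}\le e^\lambda$. Hence
\begin{equation}\label{density}
e^{-\lambda}(1+\lambda\xi_i)\le z_i\le e^\lambda .
\end{equation}
This is the only estimate of $z_i$ that we shall use.

The inequality of the first lemma is that of \cite[Lemma 5]{FGL12}; we derive
it from (\ref{density}). Writing a conjugate variance as a minimum is a
familiar way to bound it from above (see Maurer \cite{Ma12}), and here it gives
the lower bound too. A related lower bound in terms of $\E\xi_i^3$ is obtained
by a convexity argument in \cite[Lemma 8]{FGL12} and \cite[Lemma 4.3]{FGL15}.

\begin{lemma}\label{lemvar}
Suppose that $\xi_i\le1$ for every $i$ and that (A) holds with $B=1$. Then the
$\xi_i$ have finite third moments, and
\[
(1-2\lambda)\sigma^2\le\Psi''(\lambda)\le e^\lambda\sigma^2,
\qquad 0\le\lambda\le\tfrac12 .
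\]
\end{lemma}

\begin{proof}
The first part of (A) gives $\sigma_i\le1$. The second says that
$\sum_i\E\xi_i^2(e^{\lambda\xi_i}-1)/\lambda\ge-\sigma^2$ for $\lambda>0$. As
$\lambda\downarrow0$, the integrands decrease to $\xi_i^3$, so by monotone
convergence
\[
\sum_{i=1}^n\E\xi_i^3\ge-\sigma^2 .
\]
Since $\xi_i\le1$, it follows that $\E|\xi_i|^3<\infty$.

Now insert (\ref{density}) into
$\Var_\lambda\xi_i=\min_{a\in\mathbf R}\E(\xi_i-a)^2z_i$. The choice $a=0$
gives the upper bound. For the lower bound, note that for every $a$,
\[
\E(\xi_i-a)^2(1+\lambda\xi_i)
=\sigma_i^2+\lambda\E\xi_i^3-\lambda^2\sigma_i^4+(a-\lambda\sigma_i^2)^2 .
\]
Drop the last square, use $\sigma_i^4\le\sigma_i^2$, and sum over $i$. For
$0\le\lambda\le\frac12$ this gives
\[
\frac{\Psi''(\lambda)}{\sigma^2}\ge e^{-\lambda}(1-\lambda-\lambda^2)
\ge(1-\lambda)(1-\lambda-\lambda^2)=1-2\lambda+\lambda^3 . \qedhere
\]
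\end{proof}

The second lemma is Hoeffding's bound, which plays no part in the proof of
(\ref{main}). We combine the quadratic majorant of Bennett \cite{Be62} with the
averaging used by Hoeffding for \cite[Theorem 1]{Ho63}.

\begin{lemma}\label{lemH}
If $\xi_i\le1$ for every $i$, then $I_n(x)\le H_n(x,\sigma)$ for all $x\ge0$.
\end{lemma}

\begin{proof}
Put $v=\sigma^2/n$, $q=v/(1+v)$ and $a=\lambda(1+v)$, where $\lambda\ge0$. We
have $e^y=1+y+y^2g(y)$ with the increasing function
$g(y)=\int_0^1(1-u)e^{uy}\,du$. Since $\lambda(\xi_i+v)\le a$,
\[
\frac1n\sum_{i=1}^n\E e^{\lambda(\xi_i+v)}
\le1+\lambda v+\lambda^2(v+v^2)g(a)=1+qa+qa^2g(a)=1-q+qe^a .
\]
By the inequality of arithmetic and geometric means,
\[
I_n(x)\le\big(e^{-ra}(1-q+qe^a)\big)^n\quad\text{for all }a\ge0,
\qquad\text{where } r=\frac{x\sigma+\sigma^2}{n+\sigma^2}\ge q .
\]
If $r<1$, take $e^a=\frac{r(1-q)}{q(1-r)}$. The bound becomes
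$\big(\frac qr\big)^{nr}\big(\frac{1-q}{1-r}\big)^{n(1-r)}=H_n(x,\sigma)$.
If $r\ge1$, let $a\to\infty$. The limit is $q^n$ for $r=1$ and $0$ for $r>1$,
which is again $H_n(x,\sigma)$.
\end{proof}

\section{Proof of Theorem \ref{th}}\label{sec4}

Dividing the $\xi_i$ by $B$ changes none of the quantities in (\ref{main}), so
we prove (\ref{main}) with $B=1$. Then $t$ is the root in $[0,\frac12)$ of
$t(1-t)=x/\sigma$.

\medskip\noindent\emph{The saddle point.}
Since $\Psi'(0)=0$, integrating Lemma \ref{lemvar} gives
\begin{equation}\label{mean}
(1-\lambda)\lambda\sigma^2\le\Psi'(\lambda)\le e^\lambda\lambda\sigma^2,
\qquad0\le\lambda\le\tfrac12 .
\end{equation}
In particular $\Psi'(t)\ge x\sigma$, so we can fix $\lambda\in[0,t]$ with
$\Psi'(\lambda)=x\sigma$. As $\Psi$ is convex,
$I_n(x)=e^{\Psi(\lambda)-\lambda x\sigma}$. With $s=\sqrt{\Psi''(\lambda)}$ and
$W=(S_n-x\sigma)/s$, we therefore have
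\begin{equation}\label{back}
d\P=I_n(x)\,e^{-\lambda sW}\,d\P_\lambda .
\end{equation}

\medskip\noindent\emph{Normal approximation.}
Under $\P_\lambda$, the r.v.\ $W$ is a standardized sum of independent r.v.s.
Let $p=2+\delta$. As in \cite{FGL12}, the inequalities of Minkowski and Jensen
and the bound $z_i\le e^\lambda$ give
\[
\E_\lambda|\xi_i-\E_\lambda\xi_i|^p\le2^p\,\E_\lambda|\xi_i|^p
\le2^pe^t\,\E|\xi_i|^p .
\]
Also $s^2\ge(1-2t)\sigma^2$ by Lemma \ref{lemvar}. Apply (\ref{BE}), which
passes to left limits, at the two ends of an arbitrary interval $J$:
\begin{equation}\label{interval}
\big|\P_\lambda(W\in J)-\P(N\in J)\big|\le
\Delta:=\frac{2^{3+\delta}C_{2+\delta}\,e^t}{(1-2t)^{1+\delta/2}}\,L .
\end{equation}
This $\Delta$ is the second term of $\varepsilon_x$. If $x=0$, then
$\lambda=0$ and $I_n(0)=1$, and (\ref{interval}) with $J=(0,\infty)$ proves
(\ref{main}). From now on $x>0$, so $\lambda>0$.

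\medskip\noindent\emph{Comparison with $\Theta(x)$.}
By (\ref{back}), the definition of $\Theta$ and the identity
$e^{-u}=\int_u^\infty e^{-y}\,dy$,
\begin{align*}
\frac{\P(S_n>x\sigma)}{I_n(x)}&=\E_\lambda e^{-\lambda sW}\one_{\{W>0\}}
=\int_0^\infty e^{-y}\,\P_\lambda\Big(0<W\le\frac y{\lambda s}\Big)\,dy,\\
\Theta(x)&=\E e^{-xN}\one_{\{N>0\}}
=\int_0^\infty e^{-y}\,\P\Big(0<N\le\frac yx\Big)\,dy .
\end{align*}
Subtract the two lines. By (\ref{interval}), the bound $1/\sqrt{2\pi}$ on the
density of $N$, and $\int_0^\infty ye^{-y}\,dy=1$, we get
\begin{equation}\label{diff}
\left|\frac{\P(S_n>x\sigma)}{I_n(x)}-\Theta(x)\right|
\le\Delta+\frac1{\sqrt{2\pi}}\left|\frac1{\lambda s}-\frac1x\right|
=\Delta+\frac1{\sqrt{2\pi}\,\lambda\sigma}
\left|\frac\sigma s-\frac{\lambda\sigma}x\right| .
\end{equation}
Since $\sqrt{1-2\lambda}\le1-\lambda\le e^{-\lambda}$, Lemma \ref{lemvar} and
(\ref{mean}) place both $\sigma/s$ and $\lambda\sigma/x$ in
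\[
\Big[e^{-\lambda},\ \frac1{\sqrt{1-2\lambda}}\Big]\subset
\Big[1-\lambda,\ \frac{1-\lambda}{1-2\lambda}\Big].
\]
The last interval has length
$2\lambda(1-\lambda)/(1-2\lambda)\le2\lambda/(1-2t)$. So the right-hand side of
(\ref{diff}) is at most
\[
\Delta+\frac{\sqrt2}{\sqrt\pi\,(1-2t)\,\sigma}\le\varepsilon_x ,
\]
and (\ref{main}) is proved. For $\P(S_n\ge x\sigma)$, include the left endpoint
$0$ in the intervals above.

Finally, return to the original scale and suppose that $\xi_i\le1$. By
(\ref{main}) and (\ref{chernoff}), either tail probability is at most
$\big((\Theta(x)+\varepsilon_x)\wedge1\big)I_n(x)$. Lemma \ref{lemH} now gives
(\ref{mainH}). \qed

\begin{proof}[Proof of Corollary \ref{cor}]
Lemma \ref{lemvar}, applied to $\xi_i/(B\vee1)$, shows that
$\E|\xi_1|^3<\infty$. Hence Theorem \ref{th} applies with $\delta=1$ and with
the constant $B\vee1\vee(\E|\xi_1|^3)^{1/3}$, which does not depend on $n$. For
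$x=o(\sqrt n)$ we then have $t\to0$ and $\varepsilon_x=O(n^{-1/2})$. The first
assertion follows from (\ref{main}), since
$\varepsilon_x/\Theta(x)=O((1+x)/\sqrt n)$ by (\ref{mills}). The second follows
from (\ref{main}) and Lemma \ref{lemH}.
\end{proof}

\section{Proof of Proposition \ref{prop}}\label{sec5}

We use one rare, large summand to push $I_n(4)$ towards $1$. Let $M>1$. Take
independent symmetric r.v.s $X_1,\dots,X_n$ such that $|X_i|=1$ for $i<n$,
while $|X_n|=M$ with probability $M^{-3}$ and $X_n=0$ otherwise. Put
$\xi_i=X_i/M$ and $B=1/M$. Then $|\xi_i|\le1$, $\E|\xi_i|^3=B^3$, and
$\E\xi_i^2e^{\lambda\xi_i}=\E\xi_i^2\cosh(\lambda\xi_i)\ge\sigma_i^2$. Thus (A)
holds with $\delta=1$.

Since $n-1\le\sigma^2/B^2\le n$ and $L=nB^3/\sigma^3$, we have
$\varepsilon_4\to0$ as $n\to\infty$, uniformly in $M$. By (\ref{mills}),
$\Theta(4)>1/13$. We can therefore fix $n$ so that $0.25\,\sigma/B>4$ and
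$\Theta(4)-\varepsilon_4\ge1/14$ for all $M>1$.

Let $M\ge4\sqrt n$ and $\alpha=4\sigma$, so that $\alpha\le4\sqrt n/M\le1$. For
every $\lambda\ge0$,
\[
\E e^{\lambda S_n}\ge\E e^{\lambda\xi_n}\ge1\vee\frac{e^\lambda}{2M^3}
\ge\Big(\frac{e^\lambda}{2M^3}\Big)^{\alpha}.
\]
Hence $I_n(4)\ge(2M^3)^{-4\sqrt n/M}$, which tends to $1$ as $M\to\infty$. For
large $M$, Chebyshev's inequality then gives
\[
\P(S_n>4\sigma)\le\frac1{16}<\big(\Theta(4)-\varepsilon_4\big)I_n(4),
\]
so (\ref{main}) fails. \qed

\end{document}
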